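# Accelerated JKO Schemes Without Generalized Geodesic Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the known acceleration guarantees for the Jordan–Kinderlehrer–Otto (JKO) scheme in two ways. First, we remove the assumption of convexity along *generalized* geodesics. For every lower semicontinuous, geodesically convex functional with a minimizer, an anchored JKO scheme has objective gap $O(1/t^2)$ after $t$ iterations, where each iteration is a block of implicit steps of bounded total step size. When every implicit step is counted, the scheme can be tuned to give $O(N^{-3/2})$ after $N$ steps of bounded size, whereas plain JKO cannot guarantee better than order $1/N$. The proof is metric and extends to nonnegatively curved spaces with no upper curvature bound. Second, under convexity along generalized geodesics, we show that $N$ standard JKO steps make the Wasserstein gradient norm $O(1/N^2)$, in addition to the objective gap. For log-concave targets, the relative Fisher information is then $O(1/N^4)$.

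## 1 Introduction

Many problems in sampling, variational inference and generative modeling ask for the minimizer $\rho^*$ of a functional $G$ on the Wasserstein space $\mathcal P_2(\mathbb R^d)$. The basic implicit method is the JKO scheme [9], which iterates

$$J_\gamma y\in\arg\min_\rho\Big\{G(\rho)+\frac1{2\gamma}W_2^2(\rho,y)\Big\}.$$

In Euclidean space, momentum improves the proximal point rate from $1/t$ to $1/t^2$ for every convex objective [19, 7]. Chang, Iyadomi and Wang [3, Theorem 8] state a Wasserstein counterpart,

$$G(x_t)-G(\rho^*)\le \frac{9\,W_2^2(x_0,\rho^*)}{2\gamma(t+2)^2},$$

for $G$ convex along generalized geodesics. Ushiyama et al. [27] and Nylöf et al. [21] prove $O(1/t^2)$ rates for composite objectives whose nonsmooth part is convex along generalized geodesics with a fixed base.

Generalized geodesics let these arguments work inside a Hilbert space of transport maps. Ordinary geodesic convexity, the intrinsic notion, provides no such space. Under that assumption a JKO step can even move away from a minimizer (Remark 3). We show that acceleration is nevertheless possible.

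A second question is what is being accelerated. The results above bound objective gaps at the accelerated rate, but not the Wasserstein gradient. We obtain the same rate for the gradient.

**Our Contributions.**

- **Acceleration under geodesic convexity alone (Section 4.1).** We obtain an $O(1/t^2)$ gap with bounded distance to the minimizer, assuming no generalized convexity, smoothness or absolute continuity. The price is that iterations are subdivided, so the rate per implicit step is $O(N^{-3/2})$. To our knowledge, this is the first rate better than $1/N$ for this class.
- **Acceleration of the gradient norm (Section 4.2).** Under the assumption of [3], and with the same proximal steps, both the objective gap and the gradient norm are $O(1/N^2)$. No fixed momentum schedule improves this order for the gradient norm.

## 2 Related Works

**Wasserstein Proximal Methods.** The theory of JKO steps under generalized geodesic convexity is developed in [1], with unaccelerated rates in [23, 5]. Savaré [24] studies gradient flows of geodesically convex functionals under lower curvature bounds. Our implicit step uses a difference of two squared distances, a penalty taken from the BDF2 scheme of Matthes and Plazotta [17]. The extrapolation in Section 4.2 and its basic inequality follow Gallouët, Natale and Todeschi [6].

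**Acceleration over Probability Measures.** Chen et al. [4] obtain accelerated continuous-time rates using semiconcavity of $W_2^2$. Tang, Li and Gangbo [26] treat smooth objectives in discrete time. Lee and Nitanda [14] prove that a momentum JKO scheme converges to an accelerated flow as the step size vanishes. The closest works are [3, 21, 27]. The last two take proximal steps in $L^2$ of a reference measure. That distance dominates $W_2$, so a small subgradient there does not by itself bound the Wasserstein gradient.

**Curved Spaces and Small Gradients.** Riemannian results such as [11, 16] depend on upper as well as lower curvature bounds. Our first scheme instead continues geodesics by repulsion from a point, as in the Perelman–Petrunin gradient exponential [22]. Our second scheme adapts the Euclidean small-gradient methods OGM-G [10] and FISTA-G [13], and the two-phase construction of [20].

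## 3 Preliminaries

### 3.1 Notation

We write $W=W_2$ and $\mathrm{Dom}(G)=\{G<\infty\}$. Geodesics are minimizing, have constant speed, and are parametrized by $[0,1]$. The gradient norm is the metric slope

$$|\partial G|(u)=\limsup_{\nu\to u}\frac{(G(u)-G(\nu))_+}{W(u,\nu)}.$$

For $G=\mathrm{KL}(\cdot\|\pi)$ with $\pi$ log-concave, its square is the relative Fisher information [1, §10.4]. We use the bracket

$$[p,q]_u:=\tfrac12\big(W^2(u,p)+W^2(u,q)-W^2(p,q)\big),$$

which equals $\langle p-u,q-u\rangle$ in a Hilbert space.

### 3.2 Nonnegative Curvature

For every geodesic $(q_s)$ from $u$ to $q$ and every point $p$,

$$[p,q_s]_u\le s\,[p,q]_u. \tag{1}$$

For all points $u,p_1,\dots,p_k$ and weights $c_i\ge0$,

$$\sum_{i,j}c_ic_j[p_i,p_j]_u\ge0. \tag{2}$$

Inequality (1) restates [1, Theorem 7.3.2]. For (2), couple each $P_i\sim p_i$ optimally with one $U\sim u$, and note that $[p_i,p_j]_u\ge\mathbb E\langle P_i-U,P_j-U\rangle$.

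Both inequalities hold in every geodesic space of nonnegative Alexandrov curvature. There (1) is the definition and (2) is the Lang–Schroeder–Sturm inequality [12, 25].

### 3.3 Geodesic Convexity and Anchored Steps

A functional $G$ is *geodesically convex* if any $u,\nu\in\mathrm{Dom}(G)$ are joined by some geodesic satisfying $G(\nu_s)\le(1-s)G(u)+sG(\nu)$.

An *anchored step* from $u$, with anchor $a$, size $\tau>0$ and weight $\alpha\ge0$, selects any element of

$$S(u,a;\tau,\alpha):=\arg\min_\rho\Big\{G(\rho)+\frac{(1+\alpha)W^2(\rho,u)-\alpha W^2(\rho,a)}{2\tau}\Big\}. \tag{3}$$

For $\alpha=0$ this is a JKO step. In a Hilbert space it is exactly $\mathrm{prox}_{\tau G}(u+\alpha(u-a))$.

## 4 Main Results

This section states the two schemes and their guarantees. Appendices A and B contain the proofs.

### 4.1 Anchored Accelerated JKO

**Assumption 1 (Geodesic convexity).** *$G:\mathcal P_2(\mathbb R^d)\to(-\infty,+\infty]$ is proper, lower semicontinuous and geodesically convex, and has a minimizer $\rho^*$.*

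We write $f=G-G(\rho^*)$. Under Assumption 1 the set (3) is nonempty (Appendix A.1).

**Remark 2 (Other spaces).** Apart from existence of the steps, this subsection uses only (1), (2) and geodesic convexity. It therefore also covers $\mathcal P_2(M)$ for a compact manifold $M$ of nonnegative sectional curvature, since that space is compact and nonnegatively curved. An example is the entropy relative to $e^{-V}\mathrm{vol}$ when $\mathrm{Ric}+\nabla^2V\ge0$ [15].

**Remark 3 (Why the usual proof fails).** For $z\in\mathbb R^2$ let $\mu_z=\frac12(\delta_z+\delta_{-z})$, so that $W(\mu_z,\mu_{z'})=\min|z\pm z'|$. The indicator of the geodesic $\{\mu_{(1-s,s)}:s\in[0,1]\}$ satisfies Assumption 1. For $y=\mu_{(1,-1/2)}$ we have $J_\gamma y=\mu_{(1,0)}$. With $\rho^*=\mu_{(0,1)}$,

$$W^2(J_\gamma y,\rho^*)=2>\tfrac54=W^2(y,\rho^*).$$

Thus the proximal inequality on which the usual Lyapunov argument rests is false for this class.

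**The Anchored Scheme.** Each iteration fixes an anchor and takes $n$ steps. In flat space with $G=0$, these steps double the displacement from the anchor. They use the grid

$$\sigma_i=1+\sin^2\frac{i\pi}{2n}\quad(0\le i\le n),\qquad h_i=\sigma_i-\sigma_{i-1}. \tag{4}$$

Throughout, $\theta_t=28+t/32$.

> **Algorithm 1: Anchored accelerated JKO**
>
> **Input:** $x_0\in\mathrm{Dom}(G)$, scales $\Lambda_t>0$, integers $n_t$. Set $a_0=x_0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Set $\beta_t=(\theta_{t-1}-2)/(\theta_t-1)$. Let $a_t$ be the point with parameter $\beta_t/2$ on any geodesic from $x_{t-1}$ to $a_{t-1}$.
> 2. Set $u_0=x_{t-1}$ and take the grid (4) with $n=n_t$. For $i=1,\dots,n$, choose
> $$u_i\in S\big(u_{i-1},a_t;\tau_i,h_i/\sigma_{i-1}\big),\qquad \tau_i=\tfrac13\Lambda_th_i\sigma_i(\sigma_{i-1}+\sigma_i).$$
> 3. Set $x_t=u_n$.

Since $\sum_i h_i(\sigma_{i-1}+\sigma_i)=3$ and $h_i\le\pi/(2n)$, the steps of iteration $t$ satisfy

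$$\sum_i\tau_i\le2\Lambda_t,\qquad \tau_i\le5\Lambda_t/n_t. \tag{5}$$

**Convergence Results.** Put

$$R_t=W(x_t,\rho^*),\qquad \mu_t=\tfrac12W(x_t,a_t),\qquad b_t=\tfrac14\big(R_t^2-W^2(a_t,\rho^*)\big),$$

and define the Lyapunov functional

$$\Phi_t=\tfrac12R_t^2+(\theta_t-2)b_t+2\theta_t^2\mu_t^2+\big(4\theta_t^2+\tfrac12\theta_t\big)\Lambda_tf(x_t).$$

**Lemma 4 (One-iteration descent).** *Suppose Assumption 1 holds, $n_t\ge90$ for all $t\ge1$, and $(\Lambda_t/\theta_t)_{t\ge0}$ is nonincreasing. Then*

$$\Phi_t\ge\tfrac38R_t^2+4\theta_t^2\Lambda_tf(x_t),\qquad \Phi_t\le\Big(1+\frac{90}{n_t}\Big)\Phi_{t-1}.$$

The proof is in Appendices A.2–A.5. It bounds the failure of the proximal inequality by how much the path $(u_i)$ turns, and shows that turning dissipates energy. The dissipation absorbs all of the error except the factor $1+90/n_t$.

**Theorem 5 (Acceleration under geodesic convexity).** *Under the hypotheses of Lemma 4, let*

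$$E_t=\big(R_0^2+6300\,\Lambda_0f(x_0)\big)\exp\Big(\sum_{s=1}^t\frac{90}{n_s}\Big).$$

*Then*

$$f(x_t)\le\frac{E_t}{8\Lambda_t\theta_t^2},\qquad W^2(x_t,\rho^*)\le\tfrac43E_t. \tag{6}$$

*In particular, fix $\gamma>0$ and any $z\in\mathcal P_2(\mathbb R^d)$. Set $x_0=J_\gamma z$ and $R=W(z,\rho^*)$. The following hold with an absolute constant $C$.*

*(a) Take $\Lambda_t=\gamma/2$ and $n_t=\lceil90\,t\log^2(t+2)\rceil$. Each iteration has total step size at most $\gamma$, and for all $t\ge1$,*

$$G(x_t)-G(\rho^*)\le\frac{CR^2}{\gamma t^2}.$$

*(b) Given $T\ge1$, take $n_t=90T$ and $\Lambda_t=18\gamma T\theta_t/\theta_T$ for $t\le T$. Computing $x_T$ from $z$ takes $N=1+90T^2$ steps, each of size at most $\gamma$, and*

$$G(x_T)-G(\rho^*)\le\frac{CR^2}{\gamma N^{3/2}}.$$

*In both cases $W^2(x_t,\rho^*)\le CR^2$ throughout the run.*

**Corollary 6 (Strong geodesic convexity).** *Suppose also that $f\ge\frac\lambda2W^2(\cdot,\rho^*)$ with $\lambda>0$, as holds for $\lambda$-geodesically convex $G$. For $\varepsilon\le1/2$, restarting scheme (b) reaches distance $\varepsilon R$ from $\rho^*$ in*

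$$O\big((1+(\lambda\gamma)^{-2/3})\log(1/\varepsilon)\big)$$

*steps of size at most $\gamma$.*

Both results are proved in Appendix A.6.

**Remark 7 (Comparison of rates).** Let $G=\mathrm{KL}(\cdot\|\mathcal N(0,1/\kappa))$ and start at $\mathcal N(R,1/\kappa)$. A JKO step keeps the variance and divides the mean by $1+\gamma\kappa$. For $\kappa=1/(\gamma N)$, the gap after $N$ plain steps is therefore at least $R^2/(2e^2\gamma N)$.

In the other direction, when $G$ is a convex function of the mean, (3) acts on the mean as a Euclidean proximal step. The Euclidean lower bounds of order $N^{-2}$ [8] thus apply to anchored steps too.

### 4.2 Accelerating the Gradient Norm

We now adopt the hypothesis of [3].

**Assumption 8 (Generalized geodesic convexity).** *$G$ is proper and lower semicontinuous, has a minimizer $\rho^*$, and is finite only on absolutely continuous measures. For every absolutely continuous $y\in\mathcal P_2(\mathbb R^d)$, all optimal maps $T_0,T_1$ from $y$, and $s\in[0,1]$,*

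$$G\big(((1-s)T_0+sT_1)_\#y\big)\le(1-s)G((T_0)_\#y)+sG((T_1)_\#y).$$

This implies Assumption 1. Define $q_1=1$ and $q_{j+1}=(q_j^2+q_j+1)^{1/2}$.

> **Algorithm 2: Two-phase accelerated JKO**
>
> A *run* from $x_0$ sets $y_0=x_0$ and $x_{t+1}=J_\gamma y_t$ for $0\le t<N$, and returns $x_N$. For $t\ge1$,
> $$y_t=\mathrm{Law}\big(X_t+\beta_t(X_t-X_{t-1})\big),$$
> where $(X_t,X_{t-1})$ is an optimal coupling of $x_t$ and $x_{t-1}$.
>
> **Phase I.** Run from $z$ with $\beta_t=(t-1)/(t+2)$, obtaining $\bar x$.
>
> **Phase II.** Run from $\bar x$ with $\beta_t=q_{N-t}/(1+q_{N-t+1})$, obtaining $\hat x$.

**Theorem 9 (Accelerated gradient norm).** *Under Assumption 8, let $R=W(z,\rho^*)$ and $N\ge1$. After the $2N$ JKO steps of Algorithm 2,*

$$|\partial G|(\hat x)\le\frac{10R}{\gamma(N+1)(N+2)},\qquad f(\hat x)\le f(\bar x)\le\frac{2R^2}{\gamma(N+1)^2}.$$

The proof is in Appendix B. The bound on $f(\bar x)$ is the familiar FISTA bound [2, 27]. The contribution here is the gradient bound.

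**Remark 10 (Optimality of the order).** Run $N$ steps with any fixed coefficients $\beta_t$ on the Gaussian family of Remark 7. The final mean is $P(r)R$, where $r=(1+\gamma\kappa)^{-1}$, $\deg P\le N$ and $P(1)=1$. Hence $\gamma|\partial G|\ge|(1-r)P(r)|R$. The polynomial $(1-r)P(r)$ has derivative $-1$ at $r=1$. By Markov's polynomial inequality on $[0,1]$, the supremum of the final slope over $\kappa$ is at least $R/(2\gamma(N+1)^2)$.

**Remark 11 (Optimal couplings matter).** The proof in [3] applies the subgradient inequality along non-optimal maps (Remark 4 there). Assumption 8 does not justify this. For $G=\mathrm{KL}(\cdot\|\mathcal N(0,1))$, the gradient at $\mathcal N(0,s^2)$ is $(1-s^{-2})x$. The map $x\mapsto-x$ would then give $0\ge2(1-s^2)$, which is false for $s<1$. Our proofs do not use that inequality or any result of [3].

Table 1 summarizes the comparison.

| Method | Convexity | Implicit step | After $N$ steps |
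|---|---|---|---|
| [3], as stated | generalized geodesic | JKO | gap $O(N^{-2})$ |
| [21, 27] | generalized geodesic, fixed base | proximal step in $L^2$ | gap $O(N^{-2})$ |
| Theorem 5 | **geodesic only** | anchored JKO | gap $O(N^{-3/2})$ |
| Theorem 9 | generalized geodesic | JKO | gap **and gradient norm** $O(N^{-2})$ |

*Table 1: Accelerated guarantees for nonsmooth functionals.*

## 5 Conclusion

Implicit Wasserstein schemes can be accelerated using only geodesic convexity and nonnegative curvature. When generalized geodesic convexity is available, the accelerated rate also holds for the gradient norm.

**Limitations and future work.** Under Assumption 1 we do not reach $N^{-2}$ per implicit step. The optimal exponent lies in $[3/2,2]$ and remains open, as does the question of whether unanchored steps suffice. The constant in Theorem 5 is very large, and we have not tried to optimize it. All steps are assumed exact.

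## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[3] W. Chang, T. Iyadomi, and T. Wang. Accelerated proximal optimization in Wasserstein and Sobolev spaces. Preprint.

[4] S. Chen, Q. Li, O. Tse, and S. J. Wright. Accelerating optimization over the space of probability measures. arXiv:2310.04006.

[5] X. Cheng, J. Lu, Y. Tan, and Y. Xie. Convergence of flow-based generative models via proximal gradient descent in Wasserstein space. *IEEE Trans. Inf. Theory*, 2024.

[6] T. Gallouët, A. Natale, and G. Todeschi. From geodesic extrapolation to a variational BDF2 scheme for Wasserstein gradient flows. arXiv:2209.14622.

[7] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.

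[8] U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

[9] R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.

[10] D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.

[11] J. Kim and I. Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. *ICML*, 2022.

[12] U. Lang and V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.*, 1997.

[13] J. Lee, C. Park, and E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.

[14] S. Lee and A. Nitanda. Accelerated-JKO: Discretizing Wasserstein accelerated-information gradient flow. arXiv:2612.27910.

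[15] J. Lott and C. Villani. Ricci curvature for metric-measure spaces via optimal transport. *Ann. of Math.*, 2009.

[16] D. Martínez-Rubio, C. Roux, and S. Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429.

[17] D. Matthes and S. Plazotta. A variational formulation of the BDF2 method for metric gradient flows. arXiv:1711.02935.

[18] E. Naldi and G. Savaré. Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals. arXiv:2104.06121.

[19] Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

[20] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky. Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.*, 2021.

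[21] J. Nylöf, S. Nietert, J. Pallage, G. Ferrari-Trecate, D. Kuhn, and J. Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468.

[22] A. Petrunin. Semiconcave functions in Alexandrov's geometry. *Surveys in Differential Geometry XI*, 2007.

[23] A. Salim, A. Korba, and G. Luise. The Wasserstein proximal gradient algorithm. *NeurIPS*, 2020.

[24] G. Savaré. Gradient flows and diffusion semigroups in metric spaces under lower curvature bounds. *C. R. Math.*, 2007.

[25] K.-T. Sturm. Metric spaces of lower bounded curvature. *Expo. Math.*, 1999.

[26] J. Tang, Q. Li, and W. Gangbo. Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008.

[27] K. Ushiyama, Y. Feng, K. Fujii, Y. Fujimoto, and N. Isobe. Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524.

## A Proofs for the Anchored Scheme

### A.1 Existence of Anchored Steps

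Let $M_2$ denote the second moment. Let $\mathcal C(\rho,u)$ be the maximum of $\mathbb E\langle X,U\rangle$ over couplings of $\rho$ and $u$. Up to a constant, the numerator in (3) is

$$M_2(\rho)-2(1+\alpha)\mathcal C(\rho,u)+2\alpha\,\mathcal C(\rho,a).$$

We have $|\mathcal C(\rho,u)|\le\sqrt{M_2(\rho)M_2(u)}$, and $G$ is bounded below. A minimizing sequence therefore has bounded second moments, so a subsequence converges narrowly and in $W_1$.

The term $M_2$ is lower semicontinuous along this subsequence. So is $G$: a lower semicontinuous, geodesically convex functional is lower semicontinuous along narrowly convergent sequences with bounded second moments [18, Theorem 4.2].

Finally, both $\mathcal C$ terms converge. Indeed, $\mathcal C(\cdot,u')$ is $W_1$-Lipschitz when $u'$ has compact support, and

$$|\mathcal C(\rho,u)-\mathcal C(\rho,u')|\le\sqrt{M_2(\rho)}\,W(u,u').$$

Hence the limit is a minimizer. ∎

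### A.2 A Turning Inequality

**Lemma 12.** *Let $w,h,\sigma>0$ and $p\in\mathrm{Dom}(G)$. Let $u$ minimize*

$$wG+\frac{W^2(\cdot,p)}{2h}-\frac{W^2(\cdot,a)}{2\sigma}.$$

*Put $v=W(u,p)/h$ and $V(\nu)=w\,(G(\nu)-G(u))+[a,\nu]_u/\sigma$.*

*(i) We have $hv^2\le V(p)$.*

*(ii) Let $q\in\mathrm{Dom}(G)$, $h'>0$ and $v'=W(u,q)/h'$. Then $v^2+v'^2+2V(q)/h'\ge0$. Its square root $e$ satisfies*

$$-[q,\nu]_u/h'\le V(\nu)+e\,W(u,\nu)\qquad\text{for all }\nu\in\mathrm{Dom}(G).$$

*Proof.* Let $(\nu_s)$ be a geodesic from $u$ to $\nu$ along which the convexity inequality holds. For any point $x$,

$$W^2(\nu_s,x)-W^2(u,x)=s^2W^2(u,\nu)-2[x,\nu_s]_u.$$

Compare the objective at $\nu_s$ with its minimum at $u$, and apply (1) to $[a,\nu_s]_u$. This gives

$$\frac{[p,\nu_s]_u}{sh}\le V(\nu)+O(s). \tag{7}$$

For $\nu=p$ the left side equals $hv^2$, which proves (i).

For (ii), choose such a geodesic $(q_s)$ to $q$ as well. Apply (2) at $u$ to the points $p,q_s,\nu_s$ with weights $1/h$, $1/(sh')$, $c/s$, where $c\ge0$. The two cross terms containing $p$ are bounded by (7). Two applications of (1) give $[q_s,\nu_s]_u\le s^2[q,\nu]_u$. Letting $s\downarrow0$,

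$$0\le v^2+v'^2+\frac{2V(q)}{h'}+2c\Big(V(\nu)+\frac{[q,\nu]_u}{h'}\Big)+c^2W^2(u,\nu).$$

Taking $c=0$ gives the first claim. Dividing by $2c$ and taking the infimum over $c>0$ gives the second. ∎

### A.3 Properties of the Grid

For the grid (4), define

$$\omega_i=\frac{\sigma_{i-1}(\sigma_{i-1}+\sigma_i)}3,\qquad \chi_i=\frac{(\sigma_i-1)(2-\sigma_i)}3,\qquad \zeta_i=\frac{\sigma_{i+1}}{\sigma_i\omega_i}-\frac{\sigma_i}{\sigma_{i+1}\omega_{i+1}}.$$

Then $\sum_ih_i=1$, $\chi_0=\chi_n=0$, and

$$\chi_i-\chi_{i-1}=h_i\Big(1-\frac{\omega_i}{\sigma_{i-1}}\Big),\qquad \frac1{\omega_i}\ge\frac{\sigma_{i-1}}{\sigma_i\omega_i}\ge\frac38. \tag{8}$$

**Lemma 13.** *For $n\ge90$,*

$$\chi_i\zeta_i\le\frac{h_{i+1}}{\sigma_i}\quad(1\le i<n),\qquad h_1+\sum_{i=1}^{n-1}\frac{h_{i+1}^2}{\chi_i}\le\frac{67}n,\qquad \sum_{i=1}^{n-1}\frac{h_{i+1}\omega_i}{\sigma_{i+1}}\ge\frac12.$$

*Proof.* Let $\varphi=\pi/(2n)$. Then $h_i=\sin\varphi\,\sin((2i-1)\varphi)<0.02$, so $\sigma_i/\sigma_{i-1}\le1.02$. For $1\le i<n$,

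$$\sin((2i-1)\varphi)\le\sin((2i+1)\varphi)+2\sin\varphi\le3\sin((2i+1)\varphi),$$

so $h_i\le3h_{i+1}$. Write

$$\zeta_i=\frac{\sigma_{i+1}}{\sigma_i\omega_i}\left(1-\frac{\sigma_i^2}{\sigma_{i+1}^2}\cdot\frac{\sigma_{i-1}}{\sigma_i}\cdot\frac{\sigma_{i-1}+\sigma_i}{\sigma_i+\sigma_{i+1}}\right).$$

Since $\omega_i\ge\frac23\sigma_{i-1}^2$, the prefactor is at most $2/\sigma_i^2$. We have $1-\prod r_j\le\sum(1-r_j)$ for $r_j\in[0,1]$, so the parenthesis is at most

$$\frac{2h_{i+1}+h_i+(h_i+h_{i+1})/2}{\sigma_i}\le\frac{7h_{i+1}}{\sigma_i}.$$

Also $\chi_i\le\sigma_i^2/24$, which is equivalent to $(3\sigma_i-4)^2\ge0$. The first claim follows.

Next, $\chi_i=\sin^2(2i\varphi)/12$. Since $\sin x/x$ decreases on $(0,\pi]$, we have $h_{i+1}\le\frac32\varphi\sin(2i\varphi)$. Thus $h_{i+1}^2/\chi_i\le27\varphi^2$. Together with $h_1\le\varphi^2$, this bounds the second expression by $27n\varphi^2\le67/n$.

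Finally, $\omega_i\ge\frac23\sigma_{i-1}$, so the third sum is at least $\frac23(1-h_1)/1.02^2>\frac12$. ∎

### A.4 Estimates for One Block

Fix one iteration of Algorithm 1, with anchor $a$, scale $\Lambda$ and $n\ge90$ steps. Multiplying its $i$-th objective by $\Lambda\omega_i$ shows that $u_i$ minimizes

$$\Lambda\omega_iG+\frac{W^2(\cdot,u_{i-1})}{2h_i}-\frac{W^2(\cdot,a)}{2\sigma_i}.$$

All $u_i$ lie in $\mathrm{Dom}(G)$, so Lemma 12 applies. Define

$$m_i=\frac{W(u_i,a)}{\sigma_i},\qquad g_i=2\Lambda f(u_i),\qquad \ell_i=W(u_i,\rho^*),\qquad B_i=\frac{\ell_i^2-W^2(a,\rho^*)}{2\sigma_i}.$$

**Lemma 14.** *There is $D\ge0$ such that*

$$m_n^2+g_n+\tfrac38D\le m_0^2+g_0, \tag{9}$$

$$B_n-B_0+\tfrac12\Lambda f(u_n)\le3m_0^2+7D+\ell_0\sqrt{67D/n}. \tag{10}$$

*Proof.* **Step 1 (identities).** For $1\le i\le n$, set

$$v_i=\frac{W(u_i,u_{i-1})}{h_i},\qquad \delta_i=v_i^2-\frac{\sigma_im_i^2-\sigma_{i-1}m_{i-1}^2}{h_i},\qquad Z_i=\frac{v_i^2-m_i^2}{\omega_i}.$$

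The triangle inequality $h_iv_i\ge|\sigma_im_i-\sigma_{i-1}m_{i-1}|$ gives

$$h_i^2\delta_i\ge\sigma_i\sigma_{i-1}(m_i-m_{i-1})^2\ge0. \tag{11}$$

Direct substitution gives

$$m_i^2-m_{i-1}^2=\frac{h_i}{\sigma_{i-1}}(\omega_iZ_i-\delta_i), \tag{12}$$

$$\frac{2[a,u_{i-1}]_{u_i}}{\sigma_ih_i}=m_i^2+v_i^2-\frac{\sigma_{i-1}}{\sigma_i}\delta_i,\qquad \frac{2[a,u_i]_{u_{i-1}}}{\sigma_{i-1}h_i}=-m_{i-1}^2-v_i^2+\frac{\sigma_i}{\sigma_{i-1}}\delta_i. \tag{13}$$

**Step 2 (turning dissipates energy).** Lemma 12(i) and the first identity in (13) yield

$$\frac{g_i-g_{i-1}}{h_i}\le-Z_i-\frac{\sigma_{i-1}}{\sigma_i\omega_i}\delta_i. \tag{14}$$

For $1\le i<n$, let $e_i$ be the number in Lemma 12(ii) with $u=u_i$, $q=u_{i+1}$ and $h'=h_{i+1}$. By the second identity in (13), followed by (14),

$$\frac{e_i^2}{\omega_i}=Z_i+\frac{g_{i+1}-g_i}{h_{i+1}}+\frac{\sigma_{i+1}}{\sigma_i\omega_i}\delta_{i+1}\le Z_i-Z_{i+1}+\zeta_i\delta_{i+1}. \tag{15}$$

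Add (12) to $h_i$ times (14) and sum over $i$. Using (8) and summation by parts,

$$m_n^2+g_n-m_0^2-g_0\le-\sum_{i=1}^{n-1}\chi_i(Z_i-Z_{i+1})-\sum_{i=1}^nh_i\delta_i\Big(\frac1{\sigma_{i-1}}+\frac38\Big).$$

Now insert (15). By Lemma 13, each term $\chi_i\zeta_i\delta_{i+1}$ is absorbed by $h_{i+1}\delta_{i+1}/\sigma_i$. Since $1/\omega_i\ge3/8$, this proves (9) with

$$D:=\sum_{i=1}^nh_i\delta_i+\sum_{i=1}^{n-1}\chi_ie_i^2.$$

**Step 3 (comparison with the minimizer).** The definitions give

$$\frac{[a,\rho^*]_{u_i}}{\sigma_i}=\frac{\sigma_im_i^2}2+B_i,\qquad -[u_{i+1},\rho^*]_{u_i}=\sigma_{i+1}B_{i+1}-\sigma_iB_i-\frac{h_{i+1}^2v_{i+1}^2}2,$$

$$\sigma_im_i^2+h_{i+1}v_{i+1}^2=\sigma_{i+1}m_{i+1}^2+h_{i+1}\delta_{i+1}.$$

For $1\le i<n$, Lemma 12(ii) with $\nu=\rho^*$ therefore reads

$$B_{i+1}-B_i\le\frac{h_{i+1}}2m_{i+1}^2+\frac{h_{i+1}}{\sigma_{i+1}}\Big(-\Lambda\omega_if(u_i)+\frac{h_{i+1}\delta_{i+1}}2+e_i\ell_i\Big). \tag{16}$$

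For $i=0$, apply (2) at $u_0$ to $a,u_1,\rho^*$ with weights $1,\,1/h_1,\,c$. By (13),

$$0\le\sigma_1\delta_1+2c\big([a,\rho^*]_{u_0}+[u_1,\rho^*]_{u_0}/h_1\big)+c^2\ell_0^2\qquad(c\ge0).$$

Optimizing over $c$ shows that (16) also holds for $i=0$, with $\omega_0:=0$ and $e_0:=\sqrt{\sigma_1\delta_1}$.

**Step 4 (summation).** Let $M=\max_im_i$. By (11) and Cauchy–Schwarz,

$$M\le m_0+\sum_ih_i\sqrt{\delta_i}\le m_0+\sqrt D.$$

The triangle inequality through $a$ and $u_0$ then gives

$$\ell_i\le2M+m_0+\ell_0\le\ell_0+3m_0+2\sqrt D.$$

The numbers $\kappa_j=\sigma_{j-1}/\omega_j=3/(\sigma_{j-1}+\sigma_j)$ are decreasing. By (12) and (14),

$$g_j-g_{j-1}\le-\kappa_j(m_j^2-m_{j-1}^2).$$

Summing over $j>i$ gives $g_n-g_i\le\kappa_im_i^2$ for $1\le i<n$. Hence

$$-\Lambda\omega_if(u_i)\le-\Lambda\omega_if(u_n)+\tfrac12\sigma_{i-1}M^2.$$

By Cauchy–Schwarz and Lemma 13,

$$\sum_{i=0}^{n-1}\frac{h_{i+1}e_i}{\sigma_{i+1}}\le h_1\sqrt{\delta_1}+\sum_{i=1}^{n-1}h_{i+1}e_i\le\sqrt{67D/n}\le\sqrt D.$$

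Sum (16) using these bounds, $h_i<0.02$, $f\ge0$ and the last claim of Lemma 13. We obtain

$$B_n-B_0+\tfrac12\Lambda f(u_n)\le M^2+\frac D{100}+3m_0\sqrt D+2D+\ell_0\sqrt{67D/n}.$$

Finally, $M^2\le2m_0^2+2D$ and $3m_0\sqrt D\le m_0^2+\frac94D$. This proves (10). ∎

### A.5 Proof of Lemma 4: One-Iteration Descent

**Lower bound.** Since $W(a_t,\rho^*)\le R_t+2\mu_t$, we have $b_t\ge-R_t\mu_t-\mu_t^2$. Also

$$(\theta_t-2)R_t\mu_t\le\tfrac18R_t^2+2(\theta_t-2)^2\mu_t^2.$$

After these substitutions, the coefficient of $\mu_t^2$ in $\Phi_t$ is $7\theta_t-6>0$. The lower bound follows.

**Descent.** Write $\theta=\theta_t$, $\bar\theta=\theta_{t-1}$, $\beta=\beta_t$ and $\mu=\mu_{t-1}$. In block $t$,

$$m_0=\beta\mu,\qquad m_n=\mu_t,\qquad B_n=b_t,\qquad \ell_0=R_{t-1}.$$

Apply (1) to the geodesic defining $a_t$, with $p=\rho^*$. This gives $B_0+\beta^2\mu^2/2\le\beta b_{t-1}+\beta\mu^2$, and so

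$$B_0\le\beta b_{t-1}+\mu^2/2. \tag{17}$$

Both $R_t^2/2-2B_n$ and $R_{t-1}^2/2-B_0$ equal $W^2(a_t,\rho^*)/2$. Therefore

$$\Phi_t=\tfrac12R_{t-1}^2+(\theta-1)B_0+\theta\big(B_n-B_0+\tfrac12\Lambda_tf(x_t)\big)+2\theta^2(m_n^2+g_n).$$

Insert (9), (10) and (17), and use $(\theta-1)\beta=\bar\theta-2$:

$$\begin{aligned}\Phi_t\le{}&\tfrac12R_{t-1}^2+(\bar\theta-2)b_{t-1}+\Big(\frac{\theta-1}2+(2\theta^2+3\theta)\beta^2\Big)\mu^2+4\theta^2\Lambda_tf(x_{t-1})\\&+\big(7\theta-\tfrac34\theta^2\big)D+\theta R_{t-1}\sqrt{67D/n_t}.\end{aligned}$$

We have $\beta\le1$, $\theta\beta\le\bar\theta-1$ and $\theta-1\le\bar\theta$. The coefficient of $\mu^2$ is thus at most

$$\bar\theta/2+2(\bar\theta-1)^2+3(\bar\theta-1)\le2\bar\theta^2.$$

Since $\Lambda_t\le\Lambda_{t-1}\theta/\bar\theta$,

$$4\theta^2\Lambda_t\le4\bar\theta^2\Big(1+\frac1{32\bar\theta}\Big)^3\Lambda_{t-1}\le\big(4\bar\theta^2+\tfrac12\bar\theta\big)\Lambda_{t-1}.$$

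So the first line of the bound on $\Phi_t$ is at most $\Phi_{t-1}$. As $\theta\ge28$, the second line is at most

$$-\tfrac12\theta^2D+\theta R_{t-1}\sqrt{67D/n_t}\le\frac{67R_{t-1}^2}{2n_t}\le\frac{90}{n_t}\Phi_{t-1}.$$

The last step uses $R_{t-1}^2\le\frac83\Phi_{t-1}$. ∎

### A.6 Proofs of Theorem 5 and Corollary 6

Since $a_0=x_0$, we have $\Phi_0=\frac12R_0^2+3150\Lambda_0f(x_0)$. Iterating Lemma 4 gives $\Phi_t\le E_t/2$, and its lower bound gives (6).

For $x_0=J_\gamma z$, comparison with $\rho^*$ gives $W^2(x_0,z)+2\gamma f(x_0)\le R^2$. Hence $R_0\le2R$ and $\gamma f(x_0)\le R^2/2$.

In case (a), $\sum_t1/n_t<\infty$ and $\Lambda_0=\gamma/2$. So $E_t$ is at most an absolute constant times $R^2$. The claims follow from (5), (6) and $\theta_t\ge t/32$.

In case (b), $\sum_{t\le T}90/n_t=1$ and $\Lambda_0\le18\cdot28\cdot32\,\gamma$. Again $E_T$ is at most an absolute constant times $R^2$. By (5), each step has size at most $\gamma$. Moreover $\Lambda_T\theta_T^2\ge18\gamma T^3/1024$ and $N\le91T^2$, so (6) gives the stated rate.

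For the corollary, (b) and the growth condition give

$$W^2(x_T,\rho^*)\le\frac{2CR^2}{\lambda\gamma N^{3/2}}.$$

A run of $O(1+(\lambda\gamma)^{-2/3})$ steps therefore halves the distance to $\rho^*$. Repeat it $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

## B Proofs for the Two-Phase Scheme

### B.1 One-Step Inequalities

Under Assumption 8, for every $y$ and every $\nu\in\mathrm{Dom}(G)$, the point $x=J_\gamma y$ satisfies

$$2\gamma(G(x)-G(\nu))+W^2(x,y)+W^2(x,\nu)\le W^2(y,\nu). \tag{18}$$

This is the standard inequality of [1, Theorem 4.1.2]. We recall the argument because an extrapolated $y$ may be singular.

First let $y$ be absolutely continuous, with optimal maps $T_0$ to $x$ and $T_1$ to $\nu$. The measure $\nu_s=((1-s)T_0+sT_1)_\#y$ satisfies

$$W^2(\nu_s,y)\le(1-s)W^2(x,y)+sW^2(\nu,y)-s(1-s)W^2(x,\nu).$$

Comparing the JKO objective at $\nu_s$ and at $x$, and letting $s\downarrow0$, gives (18).

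For general $y$, take absolutely continuous $y^k\to y$ and set $x^k=J_\gamma y^k$. The sequence $x^k$ is bounded, by (18) with $\nu=\rho^*$. Adding (18) for $(y^k,\nu=x^l)$ and for $(y^l,\nu=x^k)$ gives

$$2W^2(x^k,x^l)\le W^2(y^k,x^l)-W^2(y^l,x^l)+W^2(y^l,x^k)-W^2(y^k,x^k)\to0.$$

So $x^k$ converges. Its limit satisfies (18) by lower semicontinuity, and is therefore the unique JKO minimizer.

Minimality and the triangle inequality also give [1, Lemma 3.1.3]

$$\gamma|\partial G|(J_\gamma y)\le W(J_\gamma y,y). \tag{19}$$

Now consider a run and fix $\nu\in\mathrm{Dom}(G)$. Put

$$F_t=2\gamma(G(x_t)-G(\nu)),\quad H_t=W^2(x_t,\nu),\quad s_t=W(x_t,x_{t-1}),\quad p_{t+1}=W(x_{t+1},y_t),$$

with $x_{-1}=x_0$ and $\beta_0=0$. Glue to $(X_t,X_{t-1})$ a variable $P\sim\nu$ coupled optimally with $X_t$. For $\beta\ge0$,

$$|X_t+\beta(X_t-X_{t-1})-P|^2=(1+\beta)|X_t-P|^2-\beta|X_{t-1}-P|^2+\beta(1+\beta)|X_t-X_{t-1}|^2.$$

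Take expectations and use $\mathbb E|X_{t-1}-P|^2\ge H_{t-1}$. Together with (18), this yields

$$F_{t+1}+p_{t+1}^2+H_{t+1}-H_t\le\beta_t(H_t-H_{t-1})+\beta_t(1+\beta_t)s_t^2. \tag{20}$$

If $x_t\in\mathrm{Dom}(G)$, the same inequality with $x_t$ as comparison point gives

$$F_{t+1}+p_{t+1}^2+s_{t+1}^2\le F_t+\beta_t^2s_t^2. \tag{21}$$

### B.2 Proof of Theorem 9: Accelerated Gradient Norm

**Phase I.** Take $\nu=\rho^*$ and $k_t=(t+1)/2$, so that $k_{t+1}\beta_t=k_t-1$ for $t\ge1$. Define

$$\Psi_t=k_t^2F_t+k_tH_t-(k_t-1)H_{t-1}+k_t(k_t-1)s_t^2.$$

Add $k_{t+1}$ times (20) to $k_{t+1}(k_{t+1}-1)$ times (21). Since $k_{t+1}(k_{t+1}-1)\le k_t^2$ and $F_t\ge0$, this gives $\Psi_{t+1}\le\Psi_t$ for $t\ge1$. By (18), $\Psi_1\le R^2$.

The triangle inequality $\sqrt{H_{t-1}}\le\sqrt{H_t}+s_t$ implies

$$\Psi_t\ge k_t^2F_t+\big(\sqrt{H_t}-(k_t-1)s_t\big)^2.$$

Therefore

$$2\gamma f(\bar x)\le\frac{4R^2}{(N+1)^2}. \tag{22}$$

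**Phase II.** Index this run from $x_0=\bar x$, and take its last iterate $\nu=x_N=\hat x$ as the comparison point. Define

$$A_0=1,\qquad C_t=A_t/q_{N-t},\qquad A_{t+1}=A_t+C_t.$$

For $1\le t<N$ and $j=N-t$, the recursion $q_j^2+q_j=q_{j+1}^2-1$ gives

$$C_t\beta_t=\frac{A_t}{1+q_{j+1}}=C_{t-1},\qquad A_t\beta_t^2+C_t\beta_t(1+\beta_t)=\frac{A_tq_{j+1}}{1+q_{j+1}}=A_{t-1}.$$

Set $\Theta_0=F_0$, and for $t\ge1$ set

$$\Theta_t=A_tF_t+A_{t-1}s_t^2+C_{t-1}(H_t-H_{t-1}).$$

Adding $C_t$ times (20) to $A_t$ times (21) gives

$$\Theta_{t+1}+A_{t+1}p_{t+1}^2\le\Theta_t\qquad(0\le t<N).$$

At the last iterate, $F_N=H_N=0$, $H_{N-1}=s_N^2$ and $C_{N-1}=A_{N-1}$. Hence $\Theta_N=0$, and

$$A_Np_N^2\le F_0=2\gamma\big(G(\bar x)-G(\hat x)\big). \tag{23}$$

In particular, $f(\hat x)\le f(\bar x)$.

Since $q_{j+1}\ge q_j+\frac12$, we have $q_j\ge(j+1)/2$. Thus

$$A_N=\prod_{j=1}^N\frac{q_{j+1}^2-1}{q_j^2}=q_{N+1}^2\prod_{j=2}^{N+1}\big(1-q_j^{-2}\big)\ge\frac{(N+2)^2}4\prod_{k\ge3}\Big(1-\frac4{k^2}\Big)=\frac{(N+2)^2}{24}.$$

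Combining this with (19), (22) and (23),

$$\gamma^2|\partial G|^2(\hat x)\le p_N^2\le\frac{96R^2}{(N+1)^2(N+2)^2},$$

which proves the theorem. ∎
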